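# The Price of Freezing Shared Knowledge in Multi-Task Deep Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many tasks are needed before the shared layers of a multi-task network can be frozen and reused, when every task has its own input layers. This is the architecture of D'Eramo et al. (2020). Their bound on the $T$ training tasks adds the cost of the private layers to a cost of the shared layers that decays as $T^{-1/2}$. We show that this guarantee does not extend to a new task, and we determine the optimal transfer rate up to logarithms. Under their assumptions, the two complexities multiply. If only Gaussian complexities are bounded, as in the classical learning-to-learn theorem, the rate falls from $T^{-1/2}$ to $T^{-1/4}$. The lower bound allows unlimited noiseless data, and it covers every procedure whose output is 1-Lipschitz or belongs to a prescribed architecture of polynomial size. Empirical risk minimization attains it. The same rate, multiplied by $\gamma/(1-\gamma)$, governs the loss of greedy policies.

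## 1 Introduction

A representation learned from several tasks can serve those tasks, or it can be kept for a task that arrives later. Maurer et al. (2016) give a theorem for each use. Their predictors have the form $f_t\circ h$, with a shared *trunk* $h$ and private *heads* $f_t$. With $T$ tasks and $n$ samples per task, learning the trunk costs $O(1/\sqrt{nT})$ on the training tasks and $O(1/\sqrt T)$ on a new one. Neither cost depends on the complexity of the heads.

In Reinforcement Learning (RL), tasks often have different state spaces. D'Eramo et al. (2020) therefore put a private *encoder* $w_t$ in front of the trunk. They extend the first theorem to $f_t\circ h\circ w_t$ and combine it with error propagation for Approximate Value-Iteration (AVI). They examine the second use only experimentally: a frozen trunk speeds up early learning on a new task, after which progress stalls.

We ask how far their guarantee can be extended to this second use. Let $a$ and $b$ be the Gaussian complexities of the encoders and of the trunks. Let $\kappa$ be the Gaussian average of Lipschitz quotients of the trunks, which is the quantity in their bound. We make two contributions.

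1. We prove that the optimal worst-case cost of learning a trunk for a new task is, up to logarithms,
$$
\Psi_T=\min\left\{1,\ \frac{\sqrt{ab}}{T^{1/4}},\ \frac{a\kappa}{\sqrt T}\right\}.\tag{1}
$$
Without encoders the cost is $O(b/\sqrt T)$. To our knowledge, these are the first matching transfer bounds for this architecture. The upper bound uses a covering lemma for vector-valued classes that does not depend on the output dimension.

2. We carry both bounds over to RL. In the hard instances, Multi Fitted $Q$-Iteration (MFQI) solves every source task exactly. Yet with constant probability, every greedy policy built on its frozen trunk loses $\Omega(\gamma\Psi_T/(1-\gamma))$ on a new task.

## 2 Preliminaries

Norms are Euclidean unless indicated, and $C$ denotes a universal constant that may change between lines. The Gaussian average of a set is $G(S)=\mathbb E\sup_{s\in S}\langle\mathbf g,s\rangle$, with $\mathbf g$ standard normal. For $\mathbf y=(y_1,\dots,y_N)$, write $h(\mathbf y)=(h(y_1),\dots,h(y_N))$ and $\mathcal H(\mathbf y)=\{h(\mathbf y):h\in\mathcal H\}$. The Gaussian average of Lipschitz quotients (Maurer, 2016) is
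$$
O(\mathcal H)=\sup_{N}\ \sup_{\mathbf y\ne\mathbf y'}\frac{G(\{h(\mathbf y)-h(\mathbf y'):h\in\mathcal H\})}{\|\mathbf y-\mathbf y'\|},
$$
where all $y_i,y_i'$ range over the unit ball.

We consider encoders $w:\mathcal X\to\mathbb R^J$ in $\mathcal W$, trunks $h:\mathbb R^J\to\mathbb R^K$ in $\mathcal H$, and heads $f:\mathbb R^K\to\mathbb R$ in $\mathcal F$. The classes are finite to avoid measurability issues, and their cardinalities do not enter the bounds. The loss $\ell$ takes values in $[0,1]$ and is 1-Lipschitz in the prediction.

**Assumption A.** Encoders take values in the unit ball. Trunks and heads are 1-Lipschitz and vanish at the origin, and $0\in\mathcal H$. For all $N$, all $\mathbf x\in\mathcal X^N$ and all $N$-tuples $\mathbf y$ in the unit ball,
$$
G(\mathcal W(\mathbf x))\le a\sqrt N,\qquad G(\mathcal H(\mathbf y))\le b\sqrt N,\qquad O(\mathcal H)\le\kappa,\qquad O(\mathcal F)\le\varphi .
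$$
Here $a,b\ge1$ and $4\le\kappa\le\infty$.

For a Markov Decision Process (MDP) with discount $\gamma<1$, we denote states by $x$ and actions by $u$. The action-value function of a policy is $Q^\pi$, and the optimal one is $Q^*$.

## 3 Theoretical analysis

We first recall what is known, and then state the lower and upper bounds. Proofs are in Appendix A.

### 3.1 Multi-task learning and transfer

A task is a distribution $\mu$ of input-label pairs, with risk $\varepsilon_\mu(w,h,f)=\mathbb E_\mu\,\ell(f(h(w(X))),Y)$. Let $\hat\varepsilon_Z$ be the empirical risk on a sample $Z$. Given samples $Z_t\sim\mu_t^n$, multi-task learning solves
$$
\min_{h\in\mathcal H}\ \frac1T\sum_{t=1}^T\Lambda_{Z_t}(h),\qquad \Lambda_Z(h)=\min_{w\in\mathcal W,\,f\in\mathcal F}\hat\varepsilon_Z(w,h,f).\tag{2}
$$
Let $\varepsilon_{\rm avg}$ be the task-averaged risk of the solution, and let $\varepsilon^*_{\rm avg}$ be the smallest value the classes allow.

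**Theorem 1** (Theorem 3 of D'Eramo et al. (2020), under Assumption A). *With probability at least $1-\delta$,*
$$
\varepsilon_{\rm avg}-\varepsilon^*_{\rm avg}\le C\,\frac{a+\varphi}{\sqrt n}+C\,\frac{\kappa}{\sqrt{nT}}+\sqrt{\frac{8\ln(3/\delta)}{nT}}.
$$

For transfer we use the model of Baxter (2000). The sources $\mu_1,\dots,\mu_T$ and a new task $\mu_0$ are drawn independently from an *environment* $\eta$. Define
$$
\varepsilon^*_\mu(h)=\min_{w,f}\varepsilon_\mu(w,h,f),\qquad \varepsilon^*_\eta=\min_{h\in\mathcal H}\mathbb E_{\mu\sim\eta}\,\varepsilon^*_\mu(h).
$$
The *transfer risk* $\varepsilon_\eta(h)$ is the expected risk on $\mu_0$ when $h$ is frozen and $(w,f)$ minimizes the empirical risk on $n$ samples from $\mu_0$. For every $n$ it is at least $\mathbb E\,\varepsilon^*_{\mu_0}(h)$.

When $\mathcal W$ is a singleton, Theorem 2 of Maurer et al. (2016) applies to the solution $\hat h$ of (2) and gives
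$$
\mathbb E\,\varepsilon_\eta(\hat h)-\varepsilon^*_\eta\le C\left(\frac{\varphi}{\sqrt n}+\frac b{\sqrt T}\right).\tag{3}
$$
Theorem 1 suggests that encoders should only add $a/\sqrt n$ to (3). We now show that this is false.

### 3.2 Transfer lower bound

A *procedure* is a possibly randomized map from the source distributions $\mu_1,\dots,\mu_T$ to a trunk. It may know the classes, and it can simulate any amount of source data.

We do not require its output to lie in $\mathcal H$. Fix an integer $B\ge2$ and a dictionary $\mathcal D$ of at most $2^B$ real functions on Euclidean spaces. An example is the set of all networks described by $B$ bits in a given format. A trunk is *admissible* if it is 1-Lipschitz or belongs to $\mathcal D$.

**Theorem 2.** *Fix $a,b,\kappa,T,B$ and $\mathcal D$, and let*
$$
\theta=\frac{\Psi_T}{100\sqrt{\ln(2B)}},\qquad \ell(p,y)=\min\{1,|p-y|\}.
$$
*There are classes satisfying Assumption A, with $K=1$ and $\mathcal F=\{\mathrm{id}\}$, for which the following holds. For every procedure that returns an admissible trunk $\hat h$, there is an environment with $\varepsilon^*_\eta=0$ and*
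$$
\Pr\left[\varepsilon^*_{\mu_0}(\hat h)\ge\theta\right]\ge\tfrac14 .
$$
*In particular, $\mathbb E\,\varepsilon_\eta(\hat h)-\varepsilon^*_\eta\ge\theta/4$ for every $n$.*

**Remarks.** With $B=2$, the bound is $\Omega(\Psi_T)$ for every procedure that selects a trunk from $\mathcal H$, or from any larger 1-Lipschitz class. Allowing an architecture with $B=T^{O(1)}$ bits weakens it by only $O(\sqrt{\ln T})$. Since $\varepsilon^*_{\mu_0}$ already minimizes over encoders and heads, more data from the new task does not help. For $b=1$, $\kappa=4$ and $a=\sqrt T$ we have $\Psi_T=1$. Hence no bound on the cost of the trunk can both vanish with $T$ and be independent of the encoders.

### 3.3 Transfer upper bound

The estimator of Theorem 1 attains this rate, with no realizability assumption.

**Theorem 3.** *Under Assumption A, for every environment, the solution $\hat h$ of (2) satisfies*
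$$
\mathbb E\,\varepsilon_\eta(\hat h)-\varepsilon^*_\eta\le C\,\frac{a+\varphi}{\sqrt n}+C\,\Psi_T\ln^{7/2}(eT).
$$

The minimum in $\Lambda_Z$ lets each task choose where the trunk is evaluated. At accuracy $\Delta$ it has up to $\exp(Ca^2/\Delta^2)$ choices, and trunks must be compared on all of them. The following lemma does this.

**Lemma 4.** *Let $|\Omega|=M$, and let $\mathcal V$ be a finite set of maps $\Omega\to\mathbb R^p$ with $G(\mathcal V(\boldsymbol\omega))\le\beta\sqrt N$ for all $N$ and all $\boldsymbol\omega\in\Omega^N$. Let $\Delta>0$ and $\lambda=\ln(e+\beta/\Delta+\ln M)$. Then $\mathcal V$ has a $\Delta$-net $A$ in the norm $\max_\omega\|v(\omega)\|$ with*
$$
\ln|A|\le C\,\frac{\beta^2}{\Delta^2}\,\lambda^2(\lambda+\ln M).
$$

**Final remarks.** We use the lemma with $p=Kn$, so it must not depend on $p$. The first power of $\ln M$ is also essential, since a higher power would change the exponent of $T$. By Theorems 2 and 3, for large $n$ and small $\varepsilon$, the number of source tasks needed for excess transfer risk $\varepsilon$ is
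$$
\widetilde\Theta\left(\frac{a^2}{\varepsilon^2}\,\min\left\{\kappa^2,\frac{b^2}{\varepsilon^2}\right\}\right).
$$
Without encoders, $O(b^2/\varepsilon^2)$ tasks suffice.

### 3.4 Discussion

The position of a private layer determines what it costs. The head complexity $\varphi$ is paid for only in samples per task. The encoder complexity $a$ is also paid for in tasks.

This cost comes from freezing. Suppose that (2) is solved again on all $T+1$ tasks, listed in random order. By symmetry, the expected risk on the new task equals $\mathbb E\,\varepsilon_{\rm avg}$. Since $\mathbb E\,\varepsilon^*_{\rm avg}\le\varepsilon^*_\eta$, Theorem 1 bounds the expected excess by $C(a+\varphi)/\sqrt n+C\kappa/\sqrt{nT}$. For finite $\kappa$ this vanishes as $n\to\infty$, while the bound of Theorem 2 does not.

The lower bound has two limits. It is a worst-case statement, with classes that depend on $T$ and $\mathcal D$. It also uses admissibility: in our example, a suitable $\sqrt7/2$-Lipschitz function outside $\mathcal D$ serves every task. We leave the optimal rate for completely unrestricted trunks open.

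## 4 Freezing representations

We describe the network behind Theorem 2. The trunk has $d$ blocks, and each block responds to one secret key of $m$ letters. A task fixes one letter of one block, and its encoder searches over the remaining letters. This combinatorial pattern comes from multi-instance learning (Sabato & Tishby, 2012, Theorem 7). The geometry below is added to control $a$, $b$ and $\kappa$ and to exclude trunks outside $\mathcal H$.

**Points.** Let $q=2B$, and call $\zeta\in[q]^m$ a *key*. Choose unit vectors $c_\zeta\in\mathbb R^D$ with $|\langle c_\zeta,c_{\zeta'}\rangle|\le1/8$ for $\zeta\ne\zeta'$. For $j\in[d]$, $r\in[k]$ and $\xi\in\{\pm1\}$, put
$$
p^\xi_{j\zeta r}=\theta\,\big(10\,e_{jr},\ 8\,\xi\,\chi_{j\zeta r}\,c_\zeta\big)\in\mathbb R^{dk+D}.
$$
Here $(e_{jr})$ is the standard basis of $\mathbb R^{dk}$. The integers $d,m,k,D$ and the signs $\chi_{j\zeta r}\in\{\pm1\}$ are chosen in Appendix A.1.

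**Trunks.** For a list of keys $s=(s_1,\dots,s_d)$, define
$$
\phi_{j\zeta}(y)=\sum_{r,\xi}\xi\,\big(7\theta-\|y-p^\xi_{j\zeta r}\|\big)_+,\qquad h_s=\sum_{j=1}^d\phi_{js_j}.
$$
The class $\mathcal H$ consists of $0$ and all the $h_s$.

**Tasks.** A task is indexed by $(j,i,\sigma)\in[d]\times[m]\times[q]$. Its input is $x=(j,i,\sigma,r,\xi)$ with $(r,\xi)$ uniform, and its label is $7\theta\xi$. The environment $\eta_s$ draws $(j,i)$ uniformly and sets $\sigma=s_{j,i}$, the $i$-th letter of $s_j$.

**Encoders.** Let $\zeta[i\leftarrow\sigma]$ be the key $\zeta$ with its $i$-th letter replaced by $\sigma$. There is one encoder for each key:
$$
w_\zeta(j,i,\sigma,r,\xi)=p^\xi_{j,\,\zeta[i\leftarrow\sigma],\,r}.
$$

With one-hot inputs, the encoders are linear. The trunks are radial basis networks, and both their number of units and their input dimension will be $O(T\ln(BT))$.

For fixed $B$, the three complexities scale as $a\approx\theta\sqrt m$, $b\approx\theta\sqrt d$ and $\kappa\approx\sqrt d$. Each task reveals one of $dm$ letters, and setting $dm\approx T$ leads to (1).

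## 5 Reinforcement Learning results

Now each task is an MDP with finitely many actions and common discount $\gamma$. It comes with a sampling distribution $\nu$ and an evaluation distribution $\rho$ on state-action pairs.

The networks are $Q(x,u)=f(h(w(x)),u)$. The classes $\mathcal W$ and $\mathcal H$ are as in Assumption A, heads are 1-Lipschitz in their first argument, and networks from the classes take values in $[-1,0]$. We call an environment *$c$-regular* if:

- one trunk in $\mathcal H$ represents $Q^*$ in every task, with a task-dependent encoder and head;
- in every task, starting from $\rho$ and following any sequence of policies, the state-action distribution at each time $j\ge1$ is at most $c\nu$.

The loss of a frozen trunk on the new task is
$$
\mathrm{Loss}(h)=\min_{w,f}\ \|Q^*-Q^{\pi}\|_{1,\rho},
$$
where $\pi$ is greedy for $f(h(w(x)),u)$, with any fixed tie-breaking rule. A procedure now receives the $T$ source MDPs in full.

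**Theorem 5.**

*(i) Fix the parameters of Theorem 2. There are classes such that every procedure returning an admissible trunk has, in some 3-regular environment,*
$$
\Pr\left[\mathrm{Loss}(\hat h)\ge\frac{\gamma}{1-\gamma}\cdot\frac{\theta}{54}\right]\ge\frac14 .
$$
*In these environments, MFQI started from $Q_0=0$, on data containing every state-action pair, returns the exact $Q^*$ of every source task from its first iteration on.*

*(ii) For all classes as above, some procedure returns $\hat h\in\mathcal H$ such that, in every $c$-regular environment,*
$$
\mathbb E\,\mathrm{Loss}(\hat h)\le C\,c\,\frac{\gamma}{1-\gamma}\,\Psi_T\ln^{7/2}(eT).
$$

In part (i), every regression error in the multi-task AVI bound of D'Eramo et al. (2020, Theorem 2) is zero, and concentrability is constant. Sharpening that bound therefore cannot remove the transfer loss.

## 6 Related works

Baxter (2000) introduced the environment model and bounded the number of tasks through covering numbers of families of hypothesis spaces. Maurer et al. (2016) obtained the dimension-free bound (3). Their argument evaluates the trunk at fixed inputs, which private encoders make impossible. Aliakbarpour et al. (2024) study classification with very few samples per task, again with the shared layer first. Fukuchi et al. (2026) bound the target sample size needed to adapt a pre-trained model, whereas we count source tasks.

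Tripuraneni et al. (2020) prove faster transfer rates for $f_t\circ h$ under task diversity and a common input distribution, neither of which is assumed here. Their chain rule also replaces Lipschitz quotients by worst-case Gaussian complexity in the multi-task bound, at a logarithmic cost. Theorem 2 shows that, for transfer with encoders, dropping the bound on the trunk's Lipschitz quotients costs a power of $T$.

The closest technical precedents come from outside multi-task learning. Sabato & Tishby (2012) show that pooling over bags of size $M$ can multiply the VC dimension by $\log M$, and we reuse their indexing pattern. Rudelson & Vershynin (2006) prove sup-norm entropy bounds with almost a single logarithm for real-valued classes. Step 3 of the proof of Lemma 4 is their separation argument, with counting in the style of Pajor (1985). Steps 1 and 2 provide the dimension-free reduction from vector values. They borrow ball growing from metric Ramsey theory (Bartal et al., 2005), and the idea of first reducing to a short list of values from Brukhim et al. (2022).

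## 7 Conclusion

We have determined, up to logarithms, how many tasks are needed to learn an admissible trunk that can be frozen behind private encoders. The additive bound of D'Eramo et al. (2020) does not extend to a new task. The encoder and trunk complexities multiply, and without control of the Lipschitz quotients the best rate is $T^{-1/4}$. Their empirical risk minimizer already attains this rate. A polynomial improvement requires further assumptions, a trunk that is not admissible, or retraining the trunk with the new task.

## A Proofs

Besides Hoeffding's inequality and symmetrization, we use the following facts about finite sets. For the first two, see Ledoux & Talagrand (1991).

- **Contraction.** A 1-Lipschitz map between Euclidean spaces does not increase $G$.
- **Sudakov's inequality.** A set $S$ contains a $\tau$-net of size at most $\exp(CG(S)^2/\tau^2)$.
- **Dudley's bound** (in the form of Srebro et al., 2010). Let $V\subset[0,1]^T$, and let $\mathcal N(\tau)$ be its sup-norm covering number at radius $3\tau$. For independent random signs $\sigma_t$ and $0<\alpha\le1$,
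$$
\mathbb E\sup_{v\in V}\frac1T\sum_t\sigma_tv_t\le C\alpha+\frac C{\sqrt T}\int_\alpha^1\sqrt{\ln\mathcal N(\tau)}\,d\tau .
$$
- **Chain rule** (Maurer, 2016, Theorem 2). Let $\mathcal F$ be as in Assumption A, and let $Y\ni0$ be a set of $n$-tuples in the unit ball. Then $G(\{f(\mathbf y):f\in\mathcal F,\mathbf y\in Y\})\le C\,G(Y)+C\operatorname{diam}(Y)\,O(\mathcal F)$.

### A.1 Lower bound

**Proof of Theorem 2.** Write $\Psi=\Psi_T$ and set
$$
m=\min\{2T,\lceil64a^2/\Psi^2\rceil\},\quad d=\lceil2T/m\rceil,\quad k=\lceil3\ln(edq^m)\rceil,\quad D=\lceil256\,m\ln q\rceil .
$$
Then $2T\le dm\le4T$, so $dk+D=O(T\ln(BT))$. Also $m\le65a^2/\Psi^2$ and $d\le\max\{1,T\Psi^2/(16a^2)\}$. By (1), $T\Psi^2/a^2\le\min\{\kappa^2,b^2/\Psi^2\}$. Since $\theta\sqrt{\ln q}=\Psi/100$ and $\ln q>1$, we obtain
$$
12\,\theta\sqrt{m\ln q}\le a,\qquad 20\,\theta\sqrt d\le b,\qquad 4\sqrt d\le\kappa .\tag{4}
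$$

To see that the vectors $c_\zeta$ exist, draw them independently and uniformly from $\{\pm D^{-1/2}\}^D$. A given pair violates the required inequality with probability at most $2e^{-D/128}\le2q^{-2m}$, and there are fewer than $q^{2m}/2$ pairs.

*Step 1: geometry.* For any choice of signs, every point $p^\xi_{j\zeta r}$ has norm $\sqrt{164}\,\theta\in(7\theta,1)$. The distance between two distinct points is:

- at least $10\sqrt2\,\theta>14\theta$ if their pairs $(j,r)$ differ;
- $16\theta$ if they differ only in $\xi$;
- between $\sqrt{112}\,\theta$ and $12\theta$ if they share $(j,r)$ and have different keys.

Suppose that $N$ of the points, $p_1,\dots,p_N$, lie within $7\theta$ of some $y$. Then
$$
49N\theta^2\ge\sum_i\|p_i-y\|^2\ge\frac1{2N}\sum_{i\ne i'}\|p_i-p_{i'}\|^2\ge56(N-1)\theta^2,
$$
so $N\le8$.

*Step 2: Assumption A.* The centres used in one function $\phi_{j\zeta}$, or in one $h_s$, are more than $14\theta$ apart. Such a function is therefore bounded by $7\theta$, and it vanishes at $0$. It is also 1-Lipschitz. Indeed, if $y$ and $y'$ activate different centres $p$ and $p'$, the values differ by at most
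$$
14\theta-\|y-p\|-\|y'-p'\|\le\|y-y'\|,
$$
and otherwise at most one 1-Lipschitz summand is involved.

Let $\Phi(y)=(\phi_{j\zeta}(y))_{j,\zeta}$. By Step 1 it has at most eight nonzero coordinates. Hence
$$
\|\Phi(y)\|\le20\theta,\qquad \|\Phi(y)-\Phi(y')\|\le4\|y-y'\|.
$$
Each trunk is the inner product of $\Phi$ with a vector of norm at most $\sqrt d$. For any vectors $z_i$, we have $\mathbb E\|\sum_ig_iz_i\|\le(\sum_i\|z_i\|^2)^{1/2}$. Taking $z_i=\Phi(y_i)$ gives $G(\mathcal H(\mathbf y))\le20\theta\sqrt{dN}$. Taking $z_i=\Phi(y_i)-\Phi(y_i')$ gives $O(\mathcal H)\le4\sqrt d$.

The set $\mathcal W(\mathbf x)$ has at most $q^m$ elements, all at distance $8\theta\sqrt N$ from a common point. Therefore $G(\mathcal W(\mathbf x))\le8\theta\sqrt{2Nm\ln q}$. By (4), Assumption A holds, with $\varphi=0$.

Moreover, $h_s\circ w_{s_j}$ predicts the labels of the task $(j,i,s_{j,i})$ exactly. Thus $\varepsilon^*_{\eta_s}=0$.

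*Step 3: admissible trunks accept few keys.* For any trunk $h$, let $\bar h$ be $h$ clipped to $[-7\theta,7\theta]$, and define
$$
S_{j\zeta}(h)=\frac1{2k}\sum_{r,\xi}\xi\,\bar h(p^\xi_{j\zeta r}).
$$
Say that $h$ *accepts* $(j,\zeta)$ if $S_{j\zeta}(h)>6\theta$. We claim that the signs can be chosen so that every admissible trunk accepts at most $B$ keys in each block.

If $h$ is 1-Lipschitz, so is $\bar h$. For $\zeta\ne\zeta'$ and any signs, Step 1 gives
$$
S_{j\zeta}(h)+S_{j\zeta'}(h)=\frac1{2k}\sum_r\Big[\bar h(p^+_{j\zeta r})-\bar h(p^-_{j\zeta' r})+\bar h(p^+_{j\zeta' r})-\bar h(p^-_{j\zeta r})\Big]\le12\theta .
$$
So $h$ accepts at most one key per block.

Now fix $h\in\mathcal D$ with domain $\mathbb R^{dk+D}$, and draw the signs independently and uniformly. Then $S_{j\zeta}(h)=k^{-1}\sum_r\chi_{j\zeta r}z_{j\zeta r}$, where the $z_{j\zeta r}$ are deterministic and bounded by $7\theta$. The acceptance events are therefore independent across $(j,\zeta)$. By Hoeffding's inequality, each has probability at most $e^{-18k/49}\le1/(edq^m)$.

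It follows that $h$ accepts $B$ or more pairs with probability at most $(dq^m)^B(edq^m)^{-B}=e^{-B}$. Since $2^Be^{-B}<1$, one choice of signs works for all of $\mathcal D$. We fix that choice.

*Step 4: the new task.* For every $y$, we have $\ell(h(y),7\theta\xi)\ge7\theta-\xi\bar h(y)$. The risk of $h\circ w_\zeta$ on the task $(j,i,\sigma)$ is thus at least $7\theta-S_{j,\zeta[i\leftarrow\sigma]}(h)$. Consequently, when $\mu_0$ is this task, $\varepsilon^*_{\mu_0}(\hat h)\ge\theta$ on the event
$$
\mathcal E=\{\hat h\text{ accepts no }(j,\zeta)\text{ with }\zeta_i=\sigma\}.
$$

Draw $s$ uniformly. With probability at least $1-T/(dm)\ge1/2$, the position $(j,i)$ of the new task occurs in no source task. Condition on such a position, on the source tasks and on the randomness of the procedure. Then $\hat h$ is fixed, while $\sigma=s_{j,i}$ is uniform on $[q]$. At most $B=q/2$ letters occur in position $i$ of a key accepted in block $j$. Hence $\Pr[\mathcal E]\ge1/4$ on average over $s$, and therefore for some $s$. ∎

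### A.2 Covering bound

**Proof of Lemma 4.** The notation of this proof is local. Let $A\subset\mathcal V$ be a maximal set with pairwise distances greater than $\Delta$. It is a $\Delta$-net. We may assume $|A|\ge2$, and then the hypothesis with $N=1$ gives $\beta\ge\Delta/\sqrt{2\pi}$. Put
$$
l=\max\{1,\lceil\log_2\log_2|A|\rceil\},\qquad\delta=\frac\Delta{6l},\qquad d=\frac{\beta^2}{\delta^2}\ge l .
$$
We will use the following observation:
$$
\frac1{|A|}\le p_0\le\dots\le p_l\le\frac12\quad\Longrightarrow\quad p_{i+1}\le\sqrt{p_i}\ \text{ for some }i<l.\tag{5}
$$
If the conclusion failed, we would have $p_l>|A|^{-2^{-l}}\ge1/2$.

*Step 1: packings on few coordinates.* Let $S\in\Omega^k$ and let $E\subset A$ be nonempty. Define $P_S(E)$ as the largest size of a subset of $E$ in which any two members are more than $\delta$ apart at some entry of $S$. Let $P(k)$ be the maximum of $P_S(A)$ over sequences of length at most $k$. In particular, $P(0)=1$.

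For $k\ge1$, Sudakov's inequality gives a Euclidean net of $A(S)$ with radius $\delta\sqrt{k/8}$ and size at most $e^{Cd}$. Each $v\in A$ is within $\delta/2$ of its net point at all but at most $k/2$ exceptional entries. Two members with the same net point and the same exceptional entries can be more than $\delta$ apart only at those entries. Therefore $P(k)\le e^{Cd}\,2^kP(\lfloor k/2\rfloor)$. Iterating gives $P(k)\le4^k(2k)^{Cd}$.

Define the potential
$$
\Gamma(E)=\sum_{k\ge0}(16M)^{-k}\sum_{S\in\Omega^k}P_S(E).
$$
It satisfies
$$
1\le\Gamma(E)\le1+\sum_{k\ge1}4^{-k}(2k)^{Cd}\le e^{Cd\ln(2d)}.\tag{6}
$$
Call nonempty sets $E_j\subset E$ *separated at $\omega$* if members of different sets are more than $\delta$ apart at $\omega$. In that case $P_{(\omega,S)}(E)\ge\sum_jP_S(E_j)$ for every $S$, so
$$
\sum_j\Gamma(E_j)\le16M\,\Gamma(E).\tag{7}
$$

*Step 2: a large subset with few approximate values.* Choose a nonempty $E\subset A$ that maximizes $|E|^{1/4}/\Gamma(E)$. Comparing $E$ with $A$ gives
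$$
|A|\le|E|\,\Gamma(A)^4.\tag{8}
$$
For sets $E_j\subset E$ separated at some $\omega$, write $\pi_j=|E_j|/|E|$. Maximality gives $\Gamma(E_j)\ge\pi_j^{1/4}\Gamma(E)$. By (7),
$$
\sum_j\pi_j^{1/4}\le16M.\tag{9}
$$

Let $R=(32M^2)^4$. Fix $\omega$ and measure distances at $\omega$. Call $v\in E$ *light* if fewer than $|E|/R$ members of $E$ are within $l\delta$ of it. While light members remain, do the following.

1. Pick a remaining light member $v$. For $0\le i\le l$, let $p_i|E|$ be the number of remaining light members within $i\delta$ of $v$.
2. Choose $i$ by (5). Let the next set $E_j$ consist of the remaining light members within $i\delta$ of $v$.
3. Delete all remaining light members within $(i+1)\delta$ of $v$.

The sets $E_j$ are separated at $\omega$ and have $\pi_j<1/R$. Round $j$ deletes at most $\sqrt{\pi_j}\,|E|$ members. By (9), the fraction of light members is at most
$$
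\sum_j\sqrt{\pi_j}\le R^{-1/4}\sum_j\pi_j^{1/4}\le\frac1{2M}.
$$
So the set $E'$ of members that are light at no $\omega$ has $|E'|\ge|E|/2$.

For each $\omega$, let $\mathcal C_\omega$ be a maximal subset of $\{v(\omega):v\in E'\}$ with pairwise distances greater than $2l\delta$. The balls of radius $l\delta$ around its points are disjoint, and each contains the values of at least $|E|/R$ members of $E$. Hence $|\mathcal C_\omega|\le R$. Every $v(\omega)$ with $v\in E'$ is within $2l\delta$ of $\mathcal C_\omega$.

*Step 3: counting shattered sets.* A *test* is a triple $(\omega,c,i)$ with $c\in\mathcal C_\omega$ and $i$ an integer in $[2l,4l)$. There are at most $2lMR$ tests. A map $v$ is *low* on the test if $\|v(\omega)-c\|\le i\delta$, and *high* if $\|v(\omega)-c\|>(i+1)\delta$. A set $U\subset E'$ *shatters* a set of tests if its members realize every low/high pattern on them. Let $\operatorname{sh}(U)$ count the shattered sets, including the empty one.

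We show by induction that $\operatorname{sh}(U)\ge\sqrt{|U|}$ for nonempty $U$. This is clear for singletons. Otherwise, take $v,v'\in U$ that are more than $6l\delta$ apart at some $\omega$, and take $c\in\mathcal C_\omega$ within $2l\delta$ of $v(\omega)$. Let $F_i$ be the fraction of $U$ within $i\delta$ of $c$ at $\omega$. Both $F_{2l}$ and $1-F_{4l}$ are at least $1/|A|$.

If $F_{3l}\le1/2$, apply (5) to $F_{2l},\dots,F_{3l}$ to find $i$ with $F_{i+1}\le\sqrt{F_i}$. Otherwise, apply it to $1-F_{4l},\dots,1-F_{3l}$ to find $i$ with $1-F_i\le\sqrt{1-F_{i+1}}$. In both cases
$$
\sqrt{F_i}+\sqrt{1-F_{i+1}}\ge1.
$$
So the low part $U_-$ and the high part $U_+$ of $U$ on the test $(\omega,c,i)$ are nonempty and satisfy $\sqrt{|U_-|}+\sqrt{|U_+|}\ge\sqrt{|U|}$.

A set shattered by either part does not contain this test. A set shattered by both parts is still shattered by $U$ after the test is added. Hence $\operatorname{sh}(U)\ge\operatorname{sh}(U_-)+\operatorname{sh}(U_+)$, which completes the induction.

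Suppose that $E'$ shatters $k$ tests $(\omega_j,c_j,i_j)$. Choosing high or low according to the sign of $g_j$, and then using contraction, gives
$$
\frac{k\delta}{\sqrt{2\pi}}\le G\big(\{(\|v(\omega_j)-c_j\|)_{j\le k}:v\in E'\}\big)\le\beta\sqrt k .
$$
Thus $k\le2\pi d$, and so $\sqrt{|E'|}\le\operatorname{sh}(E')\le(1+2lMR)^{2\pi d}$. With (6), (8) and $l\le d$, this yields
$$
\ln|A|\le Cd\ln(2dM).\tag{10}
$$

*Step 4: removing $l$.* We have $2^{l-1}\le\log_2|A|$ and $d=36\,l^2\beta^2/\Delta^2$. So (10) implies $2^l\le Cl^3e^{3\lambda}$. It follows that $l\le C\lambda$ and $\ln(2d)\le C\lambda$. Substituting these into (10) proves the lemma. ∎

### A.3 Upper bound

**Proof of Theorem 3.** Let $Z_0$ be the sample from the new task, so that $Z_0,\dots,Z_T$ are i.i.d. Put $L=\ln(eT)$. We first prove
$$
\mathbb E\,\Lambda_{Z_0}(\hat h)\le\min_{h\in\mathcal H}\mathbb E\,\Lambda_{Z_0}(h)+C\,\Psi_TL^{7/2}.\tag{11}
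$$
We may assume $\Psi_T<1$. Since $\hat h$ minimizes (2), symmetrization reduces (11) to bounding the Rademacher average of
$$
V=\{(\Lambda_{Z_t}(h))_{t\le T}:h\in\mathcal H\}
$$
for fixed samples. We bound its covering numbers $\mathcal N(\tau)$ for $1/T\le\tau\le1$.

Let $\mathbf X_t$ be the inputs of $Z_t$, and equip $Y=\bigcup_t\mathcal W(\mathbf X_t)$ with the distance $n^{-1/2}\|\mathbf y-\mathbf y'\|$. Applying Sudakov's inequality to each task, we find a $\tau$-net $Y_\tau\subset Y$ with
$$
\ln|Y_\tau|\le\ln T+Ca^2/\tau^2 .
$$
Set $v_h(\mathbf y)=n^{-1/2}h(\mathbf y)\in\mathbb R^{Kn}$. This map is 1-Lipschitz for the distance above, and $v_h(0)=0$. The loss of each example is 1-Lipschitz in the output of the trunk. So, by Cauchy–Schwarz,
$$
\max_t|\Lambda_{Z_t}(h)-\Lambda_{Z_t}(h')|\le\max_{\mathbf y\in Y}\|v_h(\mathbf y)-v_{h'}(\mathbf y)\|.\tag{12}
$$
No other property of the heads is used in proving (11).

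*Case 1: $\Psi_T=\sqrt{ab}\,T^{-1/4}$.* Any $N$ elements of $Y$ consist of $Nn$ points of the unit ball. Hence the maps $v_h$ on $\Omega=Y_\tau$ satisfy the hypothesis of Lemma 4 with $\beta=b$. Take $\Delta=\tau$. Since $ab\le\sqrt T$ and $\tau\ge1/T$, we have $\lambda\le CL$.

Two trunks within $\tau$ on $Y_\tau$ are within $3\tau$ on $Y$. By (12),
$$
\ln\mathcal N(\tau)\le C\,\frac{b^2}{\tau^2}\,L^2\Big(L+\frac{a^2}{\tau^2}\Big)\le\frac{Ca^2b^2L^3}{\tau^4}.
$$
Dudley's bound with $\alpha=\Psi_T\ge1/T$ gives $C\Psi_T+CabL^{3/2}/(\Psi_T\sqrt T)\le C\Psi_TL^{3/2}$.

*Case 2: $\Psi_T=a\kappa/\sqrt T$.* Let $k_*=\lceil\log_2(2/\tau)\rceil\le CL$. For $\mathbf y\in Y$, put $\mathbf y^{0}=0$, and for $1\le k\le k_*$ let $\mathbf y^{k}$ be a nearest point of $Y_{2^{-k}}$. The set of links
$$
\Omega_k=\{(\mathbf y^{k},\mathbf y^{k-1}):\mathbf y\in Y\}
$$
has $\ln|\Omega_k|\le2\ln T+Ca^24^k$, and each link has length at most $3\cdot2^{-k}$.

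By the definition of $O(\mathcal H)$, the increment maps $(\mathbf z,\mathbf z')\mapsto v_h(\mathbf z)-v_h(\mathbf z')$ on $\Omega_k$ satisfy the hypothesis of Lemma 4 with $\beta=3\kappa2^{-k}$. Apply the lemma with $\Delta=\tau/k_*$. Since $a\kappa\le\sqrt T$, we again have $\lambda\le CL$.

Suppose that two trunks are assigned the same net point at every level. Their increments then differ by at most $2\tau/k_*$ on each link. By telescoping, the right side of (12) is at most $2\tau+2\cdot2^{-k_*}\le3\tau$. Hence
$$
\ln\mathcal N(\tau)\le\sum_{k=1}^{k_*}C\,\frac{\kappa^24^{-k}k_*^2}{\tau^2}\,L^2\,(L+a^24^k)\le\frac{Ca^2\kappa^2L^5}{\tau^2}.
$$
Dudley's bound with $\alpha=\Psi_T$ gives $C\Psi_TL^{7/2}$. This proves (11).

*Learning the private layers.* Fix $h\in\mathcal H$ and $\mu_0$, and let $Y'=\{h(w(\mathbf X_0)):w\in\mathcal W\}\cup\{0\}$. Its elements have norm at most $\sqrt n$. So its diameter is at most $2\sqrt n$, and including the origin adds at most $\sqrt n$ to its Gaussian average. By contraction, $G(Y')\le(a+1)\sqrt n$. Symmetrization, contraction and the chain rule now give
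$$
\mathbb E\sup_{w,f}\big[\varepsilon_{\mu_0}(w,h,f)-\hat\varepsilon_{Z_0}(w,h,f)\big]\le C\,\frac{a+\varphi}{\sqrt n}.
$$
Since $\hat h$ is independent of $(\mu_0,Z_0)$, it follows that
$$
\mathbb E\,\varepsilon_\eta(\hat h)\le\mathbb E\,\Lambda_{Z_0}(\hat h)+C\,\frac{a+\varphi}{\sqrt n}.
$$
Finally, $\mathbb E[\Lambda_{Z_0}(h)\mid\mu_0]\le\varepsilon^*_{\mu_0}(h)$, because an expected minimum is at most the minimum of the expectations. So the minimum in (11) is at most $\varepsilon^*_\eta$. ∎

### A.4 Reinforcement Learning bounds

**Proof of Theorem 5.** (i) Keep the encoders, trunks and environments of Theorem 2. Turn each task into an MDP whose states are its $2k$ inputs and whose actions are $\{-1,0,1\}$. The next state is uniform, whatever the current state and action. Both $\nu$ and $\rho$ are uniform. The single head is
$$
f(y,\pm1)=\pm y-7\theta,\qquad f(y,0)=-\theta/2 .
$$
The reward of action $u$ in a state with sign $\xi$ is $f(7\theta\xi,u)$. Thus action $\xi$ earns $0$, and each other action earns at most $-\theta/2$.

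The optimal state values are $0$, so $Q^*$ equals the reward. It is represented by $h_s$ with the encoder $w_{s_j}$. Every state-action distribution after the first step is at most $3\nu$. The environments are therefore 3-regular.

MFQI fits the targets $\text{reward}+\gamma\max_{u'}Q(x',u')$ by least squares over the shared network. If $Q=0$ or $Q=Q^*$, these targets equal $Q^*$ and can be fitted with zero error. By induction, every iterate after $Q_0$ equals $Q^*$ on the source tasks.

Now consider the event $\mathcal E$ of Appendix A.1, which has probability at least $1/4$ for some $s$. Fix any encoder $w$, and let $\bar h$ be the clipped version of $\hat h$. The shortfall $7\theta-\xi\bar h(w(x))$ lies in $[0,14\theta]$, and its mean over the states is at least $\theta$. So it exceeds $\theta/2$ on at least a fraction $1/27$ of the states.

In each such state, the network values action $\xi$ strictly below action $0$. The greedy policy $\pi$ then earns at most $-\theta/2$. Its mean reward over the states is thus at most $-\theta/54$. All future states are uniform, so at every state-action pair
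$$
Q^*-Q^\pi\ge\frac{\gamma}{1-\gamma}\cdot\frac{\theta}{54}.
$$

(ii) For each source task, draw $n$ state-action pairs from $\nu$ and label them by $Q^*$. Solve (2) with the loss $\min\{1,|p-y|\}$, which equals the absolute loss on these networks. Inequality (11) applies, and the minimum in it is $0$. By Hoeffding's bound for a finite class, on the new task
$$
\mathbb E\min_{w,f}\big\|Q^*-f(\hat h(w(\cdot)),\cdot)\big\|_{1,\nu}\le C\,\Psi_TL^{7/2}+\sqrt{\frac{\ln(|\mathcal W||\mathcal F|)}{2n}}.
$$
Choose $n$ so that the last term is at most $\Psi_T$.

Let $Q$ attain the minimum, and let $\pi$ be greedy for $Q$. Start from a state-action pair drawn from $\rho$, and let $x_1,x_2,\dots$ be the subsequent states under $\pi$. Telescoping the Bellman equations gives
$$
\|Q^*-Q^\pi\|_{1,\rho}=\sum_{j\ge1}\gamma^j\,\mathbb E\big[Q^*(x_j,\pi^*(x_j))-Q^*(x_j,\pi(x_j))\big].
$$
Since $\pi$ is greedy, each bracket is at most $|Q^*-Q|(x_j,\pi^*(x_j))+|Q^*-Q|(x_j,\pi(x_j))$. By regularity, its expectation is at most $2c\,\|Q^*-Q\|_{1,\nu}$. Summing over $j$ and taking expectations over the tasks and samples completes the proof. ∎
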